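# ON ROBUST HALFSPACES AND SMALL NEURAL NETS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer threshold network can represent any boolean function, but its size may have to grow with the number $n$ of inputs. Deshpande and Karmalkar showed that a *noise-stable* halfspace is close to a two-layer network whose size and integer weights are polynomial in the noise and error parameters and *independent of* $n$. Their proof imports a junta theorem for halfspaces and a simulation theorem from circuit complexity.

We give a short proof that uses neither. Its tools are Bessel's inequality, Hoeffding's inequality and Cramer's rule. It needs a weaker stability assumption and gives a network on fewer variables. The same argument yields the companion results on general boolean functions and on learning.

## 1 Introduction

Universal approximation theorems, such as that of Hornik et al. (1989), show that one hidden layer suffices to approximate a very wide class of functions. They leave open which functions need only a small hidden layer and small weights. On the boolean hypercube, Deshpande & Karmalkar (2017) proposed robustness to random bit flips as a sufficient condition. Their main result gives polynomial bounds for robust halfspaces.

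There are two things to prove: most input variables can be discarded, and the weights on the remaining ones can be made small. The known proof of the first is a case analysis on the decay of the weights, combined with Gaussian approximation. The second is obtained from an exact simulation of arbitrary threshold gates.

We discard variables by a counting argument. After a boolean function is smoothed by noise, only $O(1/\epsilon)$ of its partial derivatives can be large at any point. For a halfspace, a large derivative in a light coordinate forces a large derivative in every heavier coordinate carrying the same bit. So light coordinates almost never have large derivatives, and we show that such coordinates can be fixed at random. To make the weights small, we multiply them by one random number, round them at each dyadic scale, and reduce them modulo one integer.

## 2 Our Results

Throughout, $0<\epsilon,\delta\le 1/2$ and $\operatorname{sgn}(0)=1$. A *halfspace*, or threshold gate, is a function $\operatorname{sgn}(w_0+\sum_i w_ix_i)$. We count $w_0$ among its weights. Boolean functions $f,g$ are *$\delta$-close* if $d(f,g)=\Pr[f(x)\ne g(x)]\le\delta$ for uniform $x\in\{-1,1\}^n$. The *noise sensitivity* $\mathrm{NS}_\epsilon(f)$ is the probability that $f(x)$ changes when each bit of a uniform $x$ is flipped independently with probability $\epsilon$.

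The theorems are numbered as in Deshpande & Karmalkar (2017). The first concerns arbitrary functions.

**Theorem 1.** *If $f:\{-1,1\}^n\to\{-1,1\}$ satisfies $\mathrm{NS}_\epsilon(f)\le\delta\sqrt\epsilon/100$, then $f$ is $\delta$-close to a depth-2 threshold circuit on at most $k=(1/(\delta\epsilon))^{O(1/\epsilon)}$ variables, whose size and integer weights are $2^{O(k)}$.*

The second is the main theorem. Its entire proof is in Sections 4 and 6.

**Theorem 2.** *If a halfspace $f:\{-1,1\}^n\to\{-1,1\}$ satisfies $\mathrm{NS}_\epsilon(f)\le\delta\sqrt\epsilon/100$, then $f$ is $\delta$-close to a depth-2 threshold circuit on at most*
$$k=O\big(1/\epsilon+\log(1/\delta)\big)$$
*variables, with $O(k^2\log k)$ hidden nodes and integer weights of magnitude $O(k^3\log k/\delta)$.*

The original theorem assumes $\mathrm{NS}_\epsilon(f)=O(\delta^3\sqrt\epsilon)$ and asserts bounds $\mathrm{poly}(1/\epsilon,1/\delta)$. Its proof uses $O(\epsilon^{-2}\log(1/\epsilon)\log(1/\delta))$ variables. Theorem 2 therefore has a weaker hypothesis and a stronger conclusion.

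The construction is also efficient.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Given uniform random examples of a halfspace $f$ with $\mathrm{NS}_\epsilon(f)\le c\delta\sqrt\epsilon$, one can find a circuit as in Theorem 2, with probability at least $1-\gamma$, in time $\mathrm{poly}(n,1/\epsilon,1/\delta,\log(1/\gamma))$.*

The original algorithm has a factor $n^k$ in its running time and error $\exp(-\Omega(\sqrt[3]{\log(1/\delta)}))$. We do not optimize the power of $\log(1/\gamma)$.

### 2.1 Obstacles to improvements

Consider majority on an odd number $N$ of bits. A fixed nonempty set lies inside a random $k$-set of coordinates with probability at most $k/N$. By symmetry, the Fourier weight of majority inside any $k$-set is thus at most $k/N$. By Cauchy–Schwarz, a $\delta$-close function must read at least $(1-2\delta)^2N$ variables.

Majority has $\mathrm{NS}_\epsilon\le\epsilon\sqrt N$, so it meets our hypothesis when $N\le\delta^2/(10^4\epsilon)$. Hence the order $1/\epsilon$ in Theorem 2 is optimal for fixed $\delta<1/2$.

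Majority also has $\mathrm{NS}_\epsilon\le2\sqrt\epsilon$ for every $N$ (Peres, 2004). The original hypothesis $\mathrm{NS}_\epsilon(f)\le C\delta^3\sqrt\epsilon$ must therefore be read with $C$ small, or with $\delta$ small in terms of $C$. Theorem 2 covers both readings, since it applies whenever $C\delta^2\le1/100$.

## 3 Related Work

**Juntas.** The junta theorem for halfspaces is due to Diakonikolas et al. (2015), and we know of no other proof of it. Their argument has three cases, according to the critical index of the weight vector. It uses the Berry–Esseen theorem in one and two dimensions, a lower bound on Gaussian noise sensitivity, and the analysis of rapidly decaying weights by Servedio (2007). Lemmas 1–4 below replace all of this. They also relax the factor $\delta^{(2-\epsilon)/(1-\epsilon)}$ in the hypothesis, which those authors suspected was not optimal, to $\delta$.

For general functions, the junta theorem is due to Bourgain (2002). Kindler et al. (2018) obtained the sharp exponent through the invariance principle. Eldan et al. (2022) prove related junta theorems from moments of the sensitivity. Our use of hypercontractivity, needed only for Theorem 1, is the standard one from Kahn et al. (1988) and Friedgut (1998).

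**Smoothing.** Lemmas 1 and 2 are known. The $L^1$ Poincaré inequality with constant $\pi/2$ is due to Ben Efraim & Lust-Piquard (2008), and we reproduce the duality proof given by Ivanisvili et al. (2018). In continuous spaces, Kothari et al. (2014) and Neeman (2014) smooth a set and then threshold it, obtaining a nearby set whose boundary is controlled by noise sensitivity. Lemma 3 is a discrete relative of that idea. Lemma 4 uses a pointwise form of the familiar fact that the influences of a halfspace are ordered like the magnitudes of its weights.

**Small weights.** Goldmann et al. (1992) simulated any threshold gate exactly in depth two with polynomial weights. Goldmann & Karpinski (1998) made the simulation explicit, and Hofmeister (1996) and Amano & Maruoka (2005) simplified it. Rounding at all dyadic scales and reducing the coefficients modulo small numbers are ideas from this line of work. We need only an approximation, so one random multiplier and one arbitrary modulus suffice. No primes, Chinese remaindering or cancellation of errors are involved. The initial weight bound in Lemma 5 is the classical argument of Muroga et al. (1961).

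## 4 Preliminaries

For $u:\{-1,1\}^n\to\mathbb R$, write $u=\sum_S\hat u(S)\prod_{i\in S}x_i$, and put
$$D_iu(x)=\frac{u(x^{i\to1})-u(x^{i\to-1})}2,\qquad |\nabla u|^2=\sum_i(D_iu)^2 .$$
For $0\le r<1$, let $T_ru(x)=\mathbb E\,u(y)$, where the bits $y_i$ are independent with means $rx_i$. Thus $T_r$ multiplies $\hat u(S)$ by $r^{|S|}$, and $D_iT_r=rT_rD_i$.

**Lemma 1.** *If $|u|\le1$, then $\sum_i(T_rD_iu(x))^2\le 1/(1-r^2)$ for every $x$.*

*Proof.* With $y$ as above, the variables $Z_i=(y_i-rx_i)/\sqrt{1-r^2}$ are orthonormal. Neither $D_iu(y)$ nor $u(y)-y_iD_iu(y)$ depends on $y_i$, so $\mathbb E[u(y)Z_i]=\sqrt{1-r^2}\,T_rD_iu(x)$. Apply Bessel's inequality. □

**Lemma 2.** *Every $g:\{-1,1\}^n\to\mathbb R$ satisfies $\mathbb E|g-\mathbb Eg|\le\frac\pi2\,\mathbb E|\nabla g|$.*

*Proof.* Let $u=\operatorname{sgn}(g-\mathbb Eg)$. Since $\int_0^1|S|r^{|S|-1}dr=1$ for $S\neq\emptyset$,
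$$\mathbb E|g-\mathbb Eg|=\sum_{S\ne\emptyset}\hat g(S)\hat u(S)=\int_0^1\mathbb E\sum_iD_ig\cdot T_rD_iu\;dr\le\mathbb E|\nabla g|\int_0^1\frac{dr}{\sqrt{1-r^2}},$$
by Cauchy–Schwarz and Lemma 1. The last integral is $\pi/2$. □

Now fix a boolean function $f$, and set $\rho=1-2\epsilon$ and $h=T_\rho f$. The definition of noise sensitivity and Lemma 1 give
$$\mathbb E[1-fh]=2\,\mathrm{NS}_\epsilon(f),\qquad |\nabla h(x)|^2\le\frac{\rho^2}{1-\rho^2}\le\frac1{4\epsilon}\quad\text{for all }x.\tag{1}$$

**Definition 1.** *Coordinate $i$ is* steep *at $x$ if $|D_ih(x)|>1/6$. For $J\subseteq[n]$, let $\beta(J)$ be the probability that some coordinate outside $J$ is steep at a uniform $x$.*

By (1), fewer than $9/\epsilon$ coordinates are steep at any point. The next lemma says that we may discard a set of coordinates if it rarely contains a steep one.

**Lemma 3.** *Let $f_z$ be obtained from $f$ by fixing the coordinates outside $J$ to a uniformly random string $z$. Then*
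$$\mathbb E_z\,d(f,f_z)\le\frac{24\,\mathrm{NS}_\epsilon(f)+4\beta(J)}{\sqrt\epsilon}.$$

*Proof.* Call $x$ *good* if $f(x)h(x)\ge2/3$ and no coordinate outside $J$ is steep at $x$. By (1) and Markov's inequality, the fraction $b$ of points that are not good is at most $6\,\mathrm{NS}_\epsilon(f)+\beta(J)$.

Let $g=\max(-1,\min(1,3h))$. At a good point $x$, flipping a coordinate outside $J$ moves $h$ by at most $1/3$. So $g$ equals $f(x)$ both at $x$ and at each such neighbor. Thus $f-g$ and all $D_ig$ with $i\notin J$ vanish at good points. At every point, $|f-g|\le2$ and $|\nabla g|\le3|\nabla h|\le3/(2\sqrt\epsilon)$.

Let $\bar g$ be the average of $g$ over the coordinates outside $J$. Applying Lemma 2 in those coordinates, for each setting of the coordinates in $J$, gives
$$\mathbb E|f-\bar g|\le\mathbb E|f-g|+\mathbb E|g-\bar g|\le2b+\frac\pi2\cdot\frac{3b}{2\sqrt\epsilon}\le\frac{4b}{\sqrt\epsilon}.$$
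Finally, $x$ and $(x_J,z)$ are both uniform and have the same value of $\bar g$. By the triangle inequality,
$$\mathbb E_z\,d(f,f_z)=\tfrac12\,\mathbb E|f(x)-f(x_J,z)|\le\mathbb E|f-\bar g|.\qquad\square$$

## 5 Proof of Theorem 1

In this section only, we use the hypercontractive inequality of Bonami (1970): $\|T_rv\|_q\le\|v\|_2$ for every real function $v$ on the cube, whenever $q\ge2$ and $r^2(q-1)\le1$.

*Proof of Theorem 1.* Let $u=T_{\sqrt\rho}f$ and $I_i=\mathbb E(D_iu)^2$. Then
$$\sum_iI_i=\sum_S|S|\rho^{|S|}\hat f(S)^2\le\max_{s\ge0}se^{-2\epsilon s}\le1/\epsilon .$$
Put $\tau=(\delta\epsilon^{3/2}/1728)^{1/\epsilon}$ and $J=\{i:I_i\ge\tau\}$. Then $|J|\le1/(\epsilon\tau)=(1/(\delta\epsilon))^{O(1/\epsilon)}$.

Since $D_ih=\sqrt\rho\,T_{\sqrt\rho}D_iu$, hypercontractivity with $q=2+2\epsilon\le3$ gives $\mathbb E|D_ih|^q\le I_i^{1+\epsilon}$. By Markov's inequality,
$$\beta(J)\le6^3\sum_{i\notin J}I_i^{1+\epsilon}\le216\,\tau^\epsilon/\epsilon=\delta\sqrt\epsilon/8 .$$
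Lemma 3 now gives a $z$ with $d(f,f_z)\le\delta$.

For each of the $p\le2^{|J|}$ points $a\in\{-1,1\}^J$ with $f_z(a)=1$, take the hidden gate $\operatorname{sgn}(\langle a,x_J\rangle-|J|)$, which is $1$ exactly when $x_J=a$. If $\Sigma$ is the sum of these gates, then $f_z=\operatorname{sgn}(\Sigma+p-1)$. □

## 6 Proof of Theorem 2

For a halfspace, we take $J$ to be the heaviest coordinates.

**Lemma 4.** *Let $f$ be a halfspace and $k\ge36/\epsilon$ an integer. Let $J$ consist of $k$ coordinates with the largest $|w_i|$, or of all coordinates if $n\le k$. Then $\beta(J)\le2e^{-k/8}$.*

*Proof.* We may assume $n>k$. After negating and permuting variables, we may also assume $w_1\ge\dots\ge w_n\ge0$ and $J=[k]$. We claim that
$$i<j\ \text{ and }\ x_i=x_j\quad\Longrightarrow\quad D_ih(x)\ge D_jh(x)\ge0.\tag{2}$$
The last inequality holds because $f$ is monotone. For the first, let $y$ have independent bits with means $\rho x_1,\dots,\rho x_n$, and condition on all bits other than $y_i,y_j$. Then
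$$f(y)=A+By_i+Cy_j+Ky_iy_j$$
for some constants $A,B,C,K$. Since $w_i\ge w_j$, the value at $(y_i,y_j)=(1,-1)$ is at least the value at $(-1,1)$, so $B\ge C$. Since $y_i$ and $y_j$ have equal means,
$$D_if(y)-D_jf(y)=B-C+K(y_j-y_i)$$
has nonnegative mean. Averaging over the other bits and multiplying by $\rho$ proves (2).

Suppose some $j>k$ is steep at $x$. By (2), so is every $i\le k$ with $x_i=x_j$. Hence fewer than $9/\epsilon\le k/4$ of the first $k$ bits equal $x_j$, which forces $|x_1+\dots+x_k|>k/2$. By Hoeffding's inequality, this has probability at most $2e^{-k/8}$. □

It remains to make the weights small.

**Lemma 5.** *Let $k\ge2$ and $0<\eta<1$. Every halfspace $f$ on at most $k$ variables is $\eta$-close to a depth-2 threshold circuit on the same variables, with $O(k^2\log k)$ hidden nodes and integer weights of magnitude $O(k^3\log k/\eta)$.*

*Proof.* Append a constant coordinate $x_0=1$, so that inputs have $m\le k+1$ coordinates. Consider the polyhedron
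$$\{w\in\mathbb R^m: f(x)\langle w,x\rangle\ge1\text{ for all inputs }x\}.$$
It is nonempty, as one sees by increasing $w_0$ slightly in any representation of $f$ and rescaling. It contains no line, because the inputs span $\mathbb R^m$. So it has a vertex $w$, which solves a nonsingular $m\times m$ system with all coefficients and right-hand sides $\pm1$. Cramer's rule gives $|w_i|\le m!$. Thus $S(x)=\langle w,x\rangle$ satisfies
$$f=\operatorname{sgn}S,\qquad 1\le|S(x)|<2^L,\qquad\text{for an integer }L=O(k\log k).\tag{3}$$

*A random test.* Let $M=\lceil10mL/\eta\rceil$, and choose a real $t\in[m,2m]$ uniformly. For $0\le j<L$, let $\ell_j$ be the linear form $tS/2^j$ with each coefficient rounded to a nearest integer. Then
$$|\ell_j(x)-tS(x)/2^j|\le m/2.$$
Accept $x$ if, for some $j$, the value $\ell_j(x)$ lies in
$$W=[m/2,\,9m/2]+M\mathbb Z .$$

If $S(x)>0$, then $S(x)/2^j\in[1,2)$ for some $j$. For this $j$ we have $tS(x)/2^j\in[m,4m]$, so $x$ is accepted whatever $t$ is.

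If $S(x)<0$, then for each $j$ the number $tS(x)/2^j$ is uniform on an interval $[-2a,-a]$ with $a>0$. For $\ell_j(x)$ to lie in $W$, this number must lie in $[0,5m]+M\mathbb Z$. Moving left from $0$, that set occupies the last $5m$ units of each period $M$. So it covers at most a $5m/M$ fraction of $[-2a,0]$, and at most a $10m/M$ fraction of $[-2a,-a]$. Summing over $j$, we accept $x$ with probability at most $10mL/M\le\eta$.

We can therefore fix $t$ so that the test errs on at most an $\eta$ fraction of inputs.

*The circuit.* Since $W$ has period $M$, reducing all coefficients of the $\ell_j$ modulo $M$ does not change the test. Afterwards $|\ell_j(x)|<mM$, so only $2m$ of the intervals of $W$ matter. For each $j$ and each such interval $[p,q]$, take the two hidden gates
$$\operatorname{sgn}(\ell_j(x)-\lceil p\rceil)\qquad\text{and}\qquad\operatorname{sgn}(\lfloor q\rfloor-\ell_j(x)).$$
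Their sum is $2$ if $\ell_j(x)\in[p,q]$ and $0$ otherwise. If $\Sigma$ is the sum of all $4mL$ hidden gates, then $\operatorname{sgn}(\Sigma-1)$ computes the test. All weights are integers of magnitude $O(mM)$. □

*Proof of Theorem 2.* Take
$$k=\left\lceil\frac{36}\epsilon+8\ln\frac{32}{\delta\sqrt\epsilon}\right\rceil=O\big(1/\epsilon+\log(1/\delta)\big).$$
The set $J$ of Lemma 4 has $\beta(J)\le\delta\sqrt\epsilon/16$. By Lemma 3, some $z$ satisfies $d(f,f_z)\le24\delta/100+\delta/4<\delta/2$. The restriction $f_z$ is a halfspace on at most $k$ variables. Apply Lemma 5 to it with $\eta=\delta/2$. □

## 7 Proof of Theorem 3

We use the following bound of Blumer et al. (1989). Draw $O((N/\eta)\log(1/\eta))$ random examples labeled by a halfspace on $N$ variables. With probability at least $1-\eta$, every halfspace consistent with them is $\eta$-close to the target. A consistent halfspace can be found in polynomial time by linear programming.

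*Proof of Theorem 3.* It suffices to reach error $O(\delta)$ when $\mathrm{NS}_\epsilon(f)\le\delta\sqrt\epsilon/100$, and then rescale $\delta$. Let $k$ be as in the proof of Theorem 2. One trial has four steps.

1. Learn a halfspace $f'$ on all $n$ variables, with $\eta=\delta\sqrt\epsilon$. Then $\mathbb E\,d(f,f')\le2\delta\sqrt\epsilon$. Since $\mathrm{NS}_\epsilon(f')\le\mathrm{NS}_\epsilon(f)+2d(f,f')$, also $\mathbb E\,\mathrm{NS}_\epsilon(f')=O(\delta\sqrt\epsilon)$.

2. Fix all but the $k$ heaviest variables of $f'$ at random. By Lemmas 3 and 4, $\mathbb E\,d(f',f'_z)=O(\delta)$.

3. Learn $f'_z$ on its own variables, with $\eta=\delta$, from examples that we label ourselves. In the notation of Lemma 5, impose $f'_z(x)\langle w,x\rangle\ge1$ on the examples and $|w_i|\le m!$. That proof shows this program is feasible. Rounding the coefficients of $m\langle w,x\rangle$ gives an integer form $S'$ that is still consistent with the examples. The halfspace $f''=\operatorname{sgn}S'$ has $\mathbb E\,d(f'_z,f'')\le2\delta$, and it satisfies (3) with $S=2S'+1$.

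4. Build the circuit of Lemma 5 from this $S$, with $\eta=\delta$ and random $t$. The rounded coefficients change at only $2^{O(L)}$ values of $t$. So sampling $t$ with $O(L+\log(1/\delta))$ bits adds at most $\delta$ to the expected error.

A trial takes polynomial time and has expected error $O(\delta)$. By Markov's inequality, its error is $O(\delta)$ with probability at least $1/2$. Run $\lceil\log_2(2/\gamma)\rceil$ independent trials. Using fresh examples, estimate all their errors to within $\delta$, with total failure probability at most $\gamma/2$. Output the circuit with the smallest estimate. □

## 8 Conclusion and Future Work

Small networks for robust halfspaces follow from a pointwise gradient bound, a count of steep coordinates, and one random rescaling of the weights. The reduction to few variables uses only that $f$ is monotone and that its variables are totally ordered by strength, so it holds for every function with those two properties.

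Lemma 3 applies to all boolean functions, and restrictions preserve polynomial threshold functions of degree at most $d$. A bound on $\beta(J)$ for that class with $|J|$ polynomial would therefore give a polynomial junta theorem for it. We do not know whether such a bound holds.

## References

K. Amano and A. Maruoka. On the complexity of depth-2 circuits with threshold gates. *MFCS*, pp. 107–118, 2005.

L. Ben Efraim and F. Lust-Piquard. Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probability Theory and Related Fields*, 141, 2008.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.

J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics*, 131:269–276, 2002.

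A. Deshpande and S. Karmalkar. On robust concepts and small neural nets. 2017.

I. Diakonikolas, R. Jaiswal, R. Servedio, L.-Y. Tan, and A. Wan. Noise stable halfspaces are close to very small juntas. *Chicago Journal of Theoretical Computer Science*, Article 4, 2015. Earlier version: arXiv:1202.6680.

R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1), 1998.

M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2(4):277–300, 1992.

M. Goldmann and M. Karpinski. Simulating threshold circuits by majority circuits. *SIAM Journal on Computing*, 27(1):230–246, 1998.

T. Hofmeister. A note on the simulation of exponential threshold weights. *COCOON*, pp. 136–141, 1996.

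K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2(5):359–366, 1989.

P. Ivanisvili, D. Li, R. van Handel, and A. Volberg. Improving constant in end-point Poincaré inequality on Hamming cube. arXiv:1811.05584, 2018.

J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

G. Kindler, N. Kirshner, and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel Journal of Mathematics*, 225:71–109, 2018.

P. Kothari, A. Nayyeri, R. O'Donnell, and C. Wu. Testing surface area. *SODA*, 2014.

S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271, 1961.

J. Neeman. Testing surface area with arbitrary accuracy. *STOC*, 2014. arXiv:1309.1387.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

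R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16(2):180–209, 2007.
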